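\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{example}[proposition]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\fK}{\mathfrak{K}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vol}{\mathrm{vol}}

\begin{document}

\title[cMDS and the topology of closed manifolds]{Classical Multidimensional Scaling Preserves the Topology of Traceable Closed Manifolds Exactly up to Dimension Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
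Classical multidimensional scaling (cMDS) maps a closed Riemannian manifold $M$, with its geodesic distance and normalized volume, to a space of sequences. When $M$ is traceable, meaning that its cMDS operator is trace class, the output is a subset $\widehat M$ of $\ell^2$. Lim and M\'emoli asked whether $\widehat M$ must be homeomorphic, or at least homotopy equivalent, to $M$. We show that the answer is yes in dimensions at most three and no in every higher dimension.

In dimensions at most three the cMDS map is always injective, and it is a bi-H\"older embedding into $\ell^2$ whenever $M$ is traceable. On $\Sp^4$ we construct smooth traceable metrics, arbitrarily close to the round one, for which $\widehat M$ is homeomorphic to two disjoint open balls.

We also characterize the traceable closed three-manifolds by a condition on the cut locus. No genericity or analyticity of the metric is assumed.
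\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Dimension reduction is often used to see the shape of a dataset: its components, loops and cavities. This presupposes that the method does not change those features. We examine this for classical multidimensional scaling (cMDS) applied to geodesic distances, which is the procedure underlying Isomap \cite{TSL}. Its continuum limit was introduced by Adams, Blumstein and Kassab \cite{ABK}, and developed by Lim and M\'emoli \cite{LM} and by Kroshnin, Stepanov and Trevisan \cite{KST}.

Throughout, $M$ is a closed connected manifold with a $C^\infty$ Riemannian metric, geodesic distance $d$ and normalized volume $\mu$. Let $\fC$ be the integral operator on $L^2(\mu)$ with kernel
$$c(x,y):=\tfrac12 d(x,y)^2,$$
and let $P$ be the projection onto functions of mean zero. The \emph{cMDS operator} is $\fK:=-P\fC P$. Its kernel $K$ is Lipschitz and satisfies $K(x,x)+K(y,y)-2K(x,y)=d(x,y)^2$. Let $\lambda_i$ be the nonzero eigenvalues of $\fK$, with continuous orthonormal eigenfunctions $\phi_i$. The \emph{cMDS map} keeps the positive ones:
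$$\Phi_M:M\to\R^\N,\qquad \Phi_M(x):=\big(\lambda_i^{1/2}\phi_i(x)\big)_{\lambda_i>0}.$$
The manifold is \emph{traceable} if $\sum_i|\lambda_i|<\infty$. In that case $\Phi_M(x)\in\ell^2$ for almost every $x$, and the output of cMDS is the metric space
$$\widehat M:=\Phi_M(M)\cap\ell^2,$$
with the distance of $\ell^2$. Up to isometry it does not depend on the choice of eigenfunctions.

For round spheres, $\|\Phi_M(x)-\Phi_M(y)\|^2=\pi\, d(x,y)$ \cite{LM,KST}. Thus cMDS distorts their metric severely but retains their topology. This example led to three questions.
\begin{itemize}
\item[(Q1)] Is $\widehat M$ always homeomorphic, or at least homotopy equivalent, to $M$ \cite[\S7.2]{LM}?
\item[(Q2)] Is $\Phi_M$ injective \cite[\S1.2]{KST}?
\item[(Q3)] Which geometric conditions make $M$ traceable \cite[\S3.3]{LM}?
\end{itemize}
The last one was prompted by the discovery of Ma and Stepanov \cite{MS} that $\mathbb{RP}^3,\mathbb{RP}^5,\dots$ are not traceable. The space $\widehat M$ is defined in \cite{LM} for traceable $M$, and (Q1) concerns that case.

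\subsection*{Contributions}
We settle (Q1) in every dimension, and (Q2) and (Q3) in dimensions at most three.

If $\dim M\le3$, we prove that $\Phi_M$ does not contract any pair of points, whether or not $M$ is traceable. If $M$ is also traceable, then $\Phi_M$ is a bi-H\"older homeomorphism onto $\widehat M$ (Theorem \ref{thm:low}).

This fails in dimension four. There are smooth traceable metrics on $\Sp^4$, arbitrarily close to the round metric, for which cMDS sends the equator to infinity and $\widehat M$ consists of two disjoint open hemispheres (Theorem \ref{thm:four}). Taking products gives a traceable manifold with disconnected image in each dimension $n\ge4$.

Dimension three is the critical case: the regularity that a distance function always has misses traceability by a logarithm. We resolve it through a geometric criterion (Theorem \ref{thm:three}). At a point $x$, consider the lines spanned by $V_1-V_2$, where $V_1,V_2$ are the initial velocities of the minimizing geodesics to a cut point that has exactly two such geodesics, both nonconjugate. A closed three-manifold is traceable if and only if, for every $x$, these lines form a set with empty interior. The criterion makes no mention of conjugate or multiple cut points. The main work is to show that, for an arbitrary smooth metric, such points are negligible at a polynomial rate.

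\subsection*{Organization}
In \S\ref{sec:point} we study the pointwise behavior of $\Phi_M$ and prove Theorem \ref{thm:low}, except for continuity in dimension three. That case and the traceability criterion occupy \S\ref{sec:three}. The counterexample is built in \S\ref{sec:four}. In \S\ref{sec:disc} we compare with earlier work and list open questions. Two geometric lemmas are proved in Appendix \ref{sec:app}.

\section{Pointwise behavior of the cMDS map}\label{sec:point}

We write $n=\dim M$, and $\|\cdot\|$ for the norm of $L^2(\mu)$ or $\ell^2$. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $M$ and on fixed choices of charts and cutoffs. A \emph{minimizer} is a minimizing geodesic parametrized on $[0,1]$. Vectors and covectors are identified by the metric.

\begin{theorem}\label{thm:low}
Let $M$ be a closed Riemannian manifold of dimension at most three.
\begin{enumerate}
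\item For all $x,y\in M$ we have $d(x,y)\le\|\Phi_M(x)-\Phi_M(y)\|$, where the right side may be infinite. In particular, $\Phi_M$ is a topological embedding into $\R^\N$ with the product topology.
\item Suppose that $M$ is traceable, which is automatic if $n\le2$. Then $\Phi_M(M)\subset\ell^2$, and there are $C,\gamma>0$ such that
$$d(x,y)\le\|\Phi_M(x)-\Phi_M(y)\|\le C\,d(x,y)^\gamma\qquad\text{for all }x,y\in M.$$
In particular, $\widehat M$ is homeomorphic to $M$.
\end{enumerate}
\end{theorem}

\subsection{A criterion for continuity}
For a finite signed measure $\eta$ put
$$\fK\eta:=\int K(x,\cdot)\,d\eta(x),\qquad \fC\eta:=\int c(x,\cdot)\,d\eta(x),\qquad \Psi(\eta):=\big(|\lambda_i|^{1/2}\eta(\phi_i)\big)_i .$$
We identify $u\in L^2(\mu)$ with $u\mu$. We have $\fK\eta=\sum_i\lambda_i\eta(\phi_i)\phi_i$ in $L^2(\mu)$. The Cauchy--Schwarz inequality and the definition of $\fK$ give
\begin{equation}\label{eq:basic}
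\|\Psi(u)\|^2\le\|u\|\,\|\fK u\|,\qquad \|\fK\eta\|\lesssim\|\fC\eta\|+|\eta(M)|.
\end{equation}

\begin{definition}[tame point]
A point of $M$ is \emph{tame} if there are $C,\beta>0$ such that, for every $x$ in some neighborhood of it, there is a weakly convergent expansion $\delta_x=\sum_{j\ge0}u_j$ with
$$\|u_j\|\le C2^{nj},\qquad \|\Psi(u_j)\|\le C2^{-\beta j}.$$
\end{definition}

\begin{lemma}\label{lem:tame}
Let $U$ be an open set of tame points. Then $\sum_i|\lambda_i|\phi_i^2$ converges locally uniformly on $U$, the map $\Phi_M:U\to\ell^2$ is locally H\"older, and $\|\Phi_M(x)-\Phi_M(y)\|\ge d(x,y)$ for all $x,y\in U$. If $U=M$, then $M$ is traceable.
\end{lemma}

\begin{proof}
For $0<t<1$ and $x$ near a tame point, the triangle inequality gives
$$\Big(\sum_{|\lambda_i|\le t}|\lambda_i|\phi_i(x)^2\Big)^{1/2}\le C\sum_j\min\{t^{1/2}2^{nj},2^{-\beta j}\}\le C't^{\beta'}$$
for some $\beta'>0$. This proves locally uniform convergence. Also,
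$$\sum_{|\lambda_i|>t}|\lambda_i|(\phi_i(x)-\phi_i(y))^2\le t^{-1}\|\fK(\delta_x-\delta_y)\|^2\lesssim t^{-1}d(x,y)^2 .$$
Taking $t=d(x,y)$ proves H\"older continuity.

The series $\sum_i\lambda_i\phi_i(x)\phi_i(y)$ converges to $K$ in $L^2$, and it converges locally uniformly on $U\times U$. Hence it equals $K$ there, and $d(x,y)^2=\sum_i\lambda_i(\phi_i(x)-\phi_i(y))^2$. Discarding the negative terms gives the lower bound. The last assertion follows by integration.
\end{proof}

\subsection{Regularity of the squared distance}
We recall some standard facts; see \cite[Chapter 10]{Vil}. The cut locus of a point is closed and null. Off the cut locus $c$ is smooth, with $\partial_xc=-V$ and $\partial_yc=w$, where $V$ and $w$ are the initial and terminal velocities of the minimizer from $x$ to $y$. For any minimizer, $(x,V)$ and $(y,w)$ are Lipschitz functions of each other, through the geodesic flow. Moreover $c$ is uniformly semiconcave: in a chart,
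\begin{equation}\label{eq:semi}
c(x,y')\le c(x,y)+w\cdot(y'-y)+C|y'-y|^2 ,
\end{equation}
and $\Delta c(x,\cdot)\le C\,\vol$ as distributions. The total variation measure $m_x:=|\Delta c(x,\cdot)|$ is therefore at most $2C\,\vol-\Delta c(x,\cdot)$. Testing against a cutoff and using that $c$ is Lipschitz, we get
\begin{equation}\label{eq:mass}
m_x(M)\lesssim1,\qquad m_x(B(y,\rho))\lesssim\rho^{n-1}.
\end{equation}

The next lemma combines the geodesic flow with a familiar energy inequality for differences of convex functions (compare \cite{DM}).

\begin{lemma}\label{lem:energy}
Let $x,x'$ lie in a common chart, let $\zeta:M\to[0,1]$ be Lipschitz, and let $o$ be the oscillation of $H:=c(x',\cdot)-c(x,\cdot)$ on $\operatorname{supp}\zeta$. Then
$$\int\zeta(y)^2|\partial_xc(x',y)-\partial_xc(x,y)|^2\,d\mu(y)\lesssim o\cdot(m_x+m_{x'})(\operatorname{supp}\zeta)+o^2\|\nabla\zeta\|^2 .$$
In particular, $\|\partial_xc(x',\cdot)-\partial_xc(x,\cdot)\|\lesssim d(x,x')^{1/2}$.
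\end{lemma}

\begin{proof}
For almost every $y$, the vector $\nabla H(y)$ is the difference of the terminal velocities of the minimizers from $x'$ and from $x$. Flowing backwards gives $|\partial_xc(x',y)-\partial_xc(x,y)|\lesssim|\nabla H(y)|$. Subtract a constant so that $|H|\le o$ on $\operatorname{supp}\zeta$. Then
$$\int\zeta^2|\nabla H|^2\,d\vol=-\int\zeta^2H\,d(\Delta H)-2\int\zeta H\,\nabla\zeta\cdot\nabla H\,d\vol .$$
Applying Young's inequality to the last term proves the estimate. For the last assertion take $\zeta=1$.
\end{proof}

In normal coordinates $v$ centered at $x$, consider the Taylor remainder
\begin{equation}\label{eq:taylor}
Q(v,y):=c(v,y)-c(0,y)-\partial_vc(0,y)\cdot v=\int_0^1\big(\partial_vc(sv,y)-\partial_vc(0,y)\big)\cdot v\,ds .
\end{equation}
For each $v$ this identity holds for almost every $y$. Lemma \ref{lem:energy} gives $\|Q(v,\cdot)\|\lesssim|v|^{3/2}$. Let $u_{x,\eps}$ be a smooth radial probability measure at scale $\eps$ in these coordinates. Its first moments vanish, so
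\begin{equation}\label{eq:moll}
\|u_{x,\eps}\|\lesssim\eps^{-n/2},\qquad\|\fK(\delta_x-u_{x,\eps})\|\lesssim\eps^{3/2}.
\end{equation}
The two exponents balance when $n=3$.

\subsection{The proof of Theorem \ref{thm:low}}
(1) We may assume $\|\Phi_M(x)-\Phi_M(y)\|<\infty$. Put
$$\eta=\delta_x-\delta_y,\quad u=u_{x,\eps}-u_{y,\eps},\quad t=\eps^3,\quad a_i=\eta(\phi_i),\quad b_i=\langle u,\phi_i\rangle .$$
Since $n\le3$, \eqref{eq:moll} gives $\sum b_i^2\lesssim t^{-1}$ and $\sum\lambda_i^2(a_i-b_i)^2\lesssim t$. Consequently
$$e(t):=\sum_i\min\{t,\lambda_i^2/t\}\,a_i^2\lesssim1 .$$
By Cauchy--Schwarz,
\begin{equation}\label{eq:partial}
\Big|\langle\fK\eta,u\rangle-\sum_{|\lambda_i|>t}\lambda_ia_i^2\Big|
=\Big|\sum_{|\lambda_i|>t}\lambda_ia_i(b_i-a_i)+\sum_{|\lambda_i|\le t}\lambda_ia_ib_i\Big|\lesssim e(t)^{1/2}.
\end{equation}
As $\eps\to0$, continuity of $K$ gives $\langle\fK\eta,u\rangle\to d(x,y)^2$. So the sums $\sum_{|\lambda_i|>t}\lambda_ia_i^2$ are bounded. Their positive parts are bounded by assumption, hence $\sum|\lambda_i|a_i^2<\infty$.

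Since $\min\{t,\lambda_i^2/t\}\le|\lambda_i|$, dominated convergence now gives $e(t)\to0$. Using \eqref{eq:partial} again, we obtain $d(x,y)^2=\sum\lambda_ia_i^2\le\|\Phi_M(x)-\Phi_M(y)\|^2$. Thus $\Phi_M$ is a continuous injection of a compact space into $\R^\N$, and hence an embedding.

(2) By Lemma \ref{lem:tame} it suffices to show that every point is tame. If $n\le2$, then \eqref{eq:basic} and \eqref{eq:moll} give $\|\Psi(u_{x,\eps}-u_{x,2\eps})\|^2\lesssim\eps^{1/2}$, and we telescope over dyadic $\eps$. For traceable three-manifolds, tameness is part of Theorem \ref{thm:three} below. \qed

\section{Traceability of cMDS on three-manifolds}\label{sec:three}

\begin{definition}[splitting direction]
We call $(x,y)$ a \emph{regular cut pair} if exactly two minimizers join $x$ to $y$, and $y$ is conjugate to $x$ along neither. Let $\Sigma_x$ be the set of such $y$. If $V_1,V_2$ are the two initial velocities, the \emph{splitting direction} is the line
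$$\xi_x(y):=[V_1-V_2]\in\mathbb P(T_xM).$$
\end{definition}

Near a regular cut pair, $c=\min\{c_1,c_2\}$, where $c_1,c_2$ are the energies of two smooth families of geodesics. Put $F:=c_1-c_2$. Both $\partial_xF=V_2-V_1$ and $\partial_yF=w_1-w_2$ are nonzero. So $\Sigma_x$ is a smooth hypersurface, possibly empty and in general not closed, and $\xi_x$ is smooth.

\begin{theorem}\label{thm:three}
For a closed Riemannian three-manifold $M$ the following are equivalent.
\begin{enumerate}
\item $M$ is traceable.
\item For every $x\in M$, the map $\xi_x:\Sigma_x\to\mathbb P(T_xM)$ has rank at most one everywhere.
\item Every point of $M$ is tame.
\end{enumerate}
\end{theorem}

By Sard's theorem and the inverse function theorem, (2) says that each $\xi_x(\Sigma_x)$ has empty interior.

\begin{example}
The round $\Sp^3$ has no regular cut pairs. On any flat torus $\R^3/\Lambda$, the difference $V_1-V_2$ is a lattice vector, so $\xi_x$ is locally constant. These manifolds are traceable. On the round $\mathbb{RP}^3$ we have $V_2=-V_1$ and every line occurs, which recovers the three-dimensional example of \cite{MS}.
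\end{example}

The implication (3)$\Rightarrow$(1) is in Lemma \ref{lem:tame}. We prove the other two, and assume $n=3$ for the rest of this section.

\subsection{Traceability implies the rank condition}
We use H\"ormander's theorem \cite{Hor}, \cite[Chapter IX, \S1]{Ste}: if $A\in C_c^\infty(\R^m\times\R^m)$ and the real smooth phase $S$ has invertible mixed Hessian on $\operatorname{supp}A$, then the operator with kernel $Ae^{i\lambda S}$ has norm $O(\lambda^{-m/2})$ on $L^2(\R^m)$. The way we apply it is standard for generalized Radon transforms \cite[Chapter XI, \S3]{Ste}.

\begin{proof}[Proof of {\rm(1)$\Rightarrow$(2)}]
Suppose that $\xi_{x_0}$ has rank two at $y_0$. This means that no nonzero $Y\in\ker\partial_yF$ has $(\partial_x\partial_yF)Y$ parallel to $\partial_xF$. Since $F(x_0,y_0)=0$, the matrix
$$\begin{pmatrix}F&\partial_yF\\ \partial_xF&\partial_x\partial_yF\end{pmatrix}$$
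is invertible at $(x_0,y_0)$. Hence the phase $stF(x,y)$ has invertible mixed Hessian in the variables $(s,x)$ and $(t,y)$, for $s,t\in[1,2]$ and $(x,y)$ near $(x_0,y_0)$.

Choose a cutoff $\chi\ge0$ with small support and $\chi(x_0,y_0)=1$, and a nonzero function $0\le b\in C_c^\infty(1,2)$. Put
$$B(u):=\iint b(s)b(t)e^{istu}\,ds\,dt,\qquad T_\lambda(x,y):=\lambda^2\chi(x,y)B(\lambda F(x,y)).$$
Apply H\"ormander's theorem with $m=4$ to functions that are constant in $s,t\in[1,2]$. It shows that the operators with kernels $T_\lambda$ are uniformly bounded on $L^2(\mu)$.

Since $dF\ne0$, integration by parts gives $\iint GT_\lambda\,d\mu\,d\mu\to0$ as $\lambda\to\infty$, for every smooth $G$. So these operators tend to zero weakly. If $M$ is traceable, then $\fC$ is trace class, because $\fC+\fK$ has finite rank. It follows that $\iint c\,T_\lambda\to0$. As $c=\frac12(c_1+c_2)-\frac12|F|$, we obtain $\iint|F|T_\lambda\to0$.

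On the other hand, $F$ pushes $\chi\,\mu\otimes\mu$ forward to a smooth density $\varrho$ with $\varrho(0)>0$, and $B$ is a Schwartz function. Therefore
$$\iint|F|T_\lambda=\int|u|B(u)\varrho(u/\lambda)\,du\longrightarrow\varrho(0)\int|u|B(u)\,du=-2\varrho(0)\iint\frac{b(s)b(t)}{(st)^2}\,ds\,dt\neq0 ,$$
a contradiction.
\end{proof}

\subsection{A quantitative decomposition of the cut locus}
The cut locus of a smooth metric can be very irregular. The following lemma shows that only a well-controlled part of it matters. It does not assume the rank condition. Its proof is in Appendix \ref{sec:app}.

\begin{lemma}\label{lem:cover}
Let $x\in M$, let $\sigma>0$ be small, and put $\rho:=\sigma^{50}$. Let $\{y_k\}$ be a maximal $\rho$-separated subset of $M$, and write $B_k:=B(y_k,\rho)$ and $2B_k:=B(y_k,2\rho)$. The indices can be divided into \emph{flat}, \emph{exceptional} and \emph{regular} ones so that the following hold, uniformly in $x$.
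\begin{enumerate}
\item If $k$ is flat, the initial velocities of all minimizers from $B(x,2\rho)$ to $2B_k$ agree up to $O(\sigma)$.
\item $\sum_{k\text{ exceptional}}m_{x'}(2B_k)\lesssim\sigma$ for every $x'\in M$.
\item There are $O(\sigma^{-5}\rho^{-2})$ regular indices. For each of them, $c=\min\{c_1,c_2\}$ on $B(x,2\rho)\times2B_k$, with smooth $c_i$ satisfying
$$|\partial c_i|\lesssim1,\qquad|\partial^2c_i|\lesssim\sigma^{-6},\qquad|\partial^3c_i|\lesssim\sigma^{-18}.$$
The zeros of $F=c_1-c_2$ in this set are exactly the regular cut pairs in it. There are $\ell\ge\sigma$ and a constant unit vector $e$ such that $|\partial_xF|\asymp|\partial_yF|\asymp e\cdot\partial_yF\asymp\ell$ throughout the set.
\end{enumerate}
\end{lemma}

Let $\kappa_x$ be the measure $|V_1-V_2|^2\,\mathcal H^2$ on $\Sigma_x$. The gradient of $c(x,\cdot)$ jumps by $w_1-w_2$ across $\Sigma_x$, so $m_x=|w_1-w_2|\,\mathcal H^2$ there. Hence $\kappa_x\lesssim|V_1-V_2|\,m_x$. By \eqref{eq:mass} and Lemma \ref{lem:cover},
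\begin{equation}\label{eq:kappa}
\kappa_x(M)\lesssim1,\qquad\kappa_x\Big(\bigcup_{k\text{ not regular}}B_k\Big)\lesssim\sigma .
\end{equation}

We use normal coordinates at $x$ and regard even functions $a:\Sp^2\to\R$ as functions on $\mathbb P(T_xM)$. We write $[a]:=\|a\|_{C^{10}}$. On a regular ball, $\xi(y):=\partial_xF(x,y)/|\partial_xF(x,y)|$ extends $\xi_x$ and satisfies
\begin{equation}\label{eq:xi}
|\partial\xi|\lesssim\sigma^{-7},\qquad|\partial^2\xi|\lesssim\sigma^{-19}.
\end{equation}

\begin{proposition}\label{prop:conc}
Assume condition (2) of Theorem \ref{thm:three}. For every $x$ and every small $\sigma$ there is a smooth even function $a:\Sp^2\to[0,1]$ with
$$\int_{\Sp^2}a^2\lesssim\sigma,\qquad\int(1-a(\xi_x))^2\,d\kappa_x\lesssim\sigma,\qquad[a]\lesssim\sigma^{-1000}.$$
\end{proposition}

\begin{proof}
Let $k$ be regular and $y_0,y\in\Sigma_x\cap B_k$. Since $F(x,\cdot)$ vanishes at both points, the component of $y-y_0$ normal to $T_{y_0}\Sigma_x$ is $O(\sigma^{-7}\rho^2)$. On $T_{y_0}\Sigma_x$ the differential of $\xi$ has rank at most one. By \eqref{eq:xi}, the set $\xi(\Sigma_x\cap B_k)$ therefore lies within $O(\sigma^{-19}\rho^2)$ of a segment of length $O(\sigma^{-7}\rho)$.

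Let $\Xi$ be the union of the sets $\pm\xi(\Sigma_x\cap B_k)$ over all regular $k$. Its $\rho^2$-neighborhood in $\Sp^2$ has area at most a constant times
$$\sigma^{-5}\rho^{-2}\cdot\sigma^{-7}\rho\cdot\sigma^{-19}\rho^2=\sigma^{19}.$$
Take an even cutoff $a$ supported in this neighborhood and equal to $1$ on $\Xi$, with $[a]\lesssim\rho^{-20}$. The second estimate follows from \eqref{eq:kappa}.
\end{proof}

\subsection{A directional estimate}
We next show that, to leading order, $\fK$ detects only those frequencies at $x$ that point in a splitting direction.

Fix an even function $\vartheta\in C_c^\infty(\R)$ equal to $1$ near $0$, and put $\beta(s):=\vartheta(s)-\vartheta(2s)$. For a smooth even $a$, define $\psi^a$ on $\R^3$ by
$$\widehat{\psi^a}(\zeta)=\beta(|\zeta|)\,a(\zeta/|\zeta|),\qquad\psi^a_\eps(v):=\eps^{-3}\psi^a(v/\eps).$$
All moments of $\psi^a$ vanish, and $|\psi^a(v)|\lesssim[a](1+|v|)^{-10}$. Let $\chi$ be a fixed cutoff equal to $1$ near $0$ and supported within the injectivity radius. Let $u^a_\eps$ be the measure $\chi\psi^a_\eps\,dv$ in normal coordinates at $x$.

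\begin{proposition}\label{prop:dir}
On every closed three-manifold, uniformly in $x$, $a$ and small $\eps$,
$$\|u^a_\eps\|^2\lesssim\eps^{-3}\int_{\Sp^2}a^2,\qquad\|\fK u^a_\eps\|^2\lesssim\eps^3\Big(\int a(\xi_x)^2\,d\kappa_x+\eps^{1/200}[a]^2\Big).$$
\end{proposition}

\begin{proof}
The first estimate is Plancherel's theorem. For the second, apply Lemma \ref{lem:cover} with $\sigma=\eps^{1/200}$, so that $\rho=\eps^{1/4}$. We have
$$\int_{|v|>\rho}(1+|v|)\,|\psi^a_\eps|\,dv\lesssim[a]\eps^2 .$$
Up to errors of this size, we may integrate over $|v|\le\rho$ or over $\R^3$ as convenient, and we may discard affine functions of $v$ with bounded coefficients. In particular $|u^a_\eps(M)|\lesssim[a]\eps^2$. By \eqref{eq:basic} it suffices to bound $\fC u^a_\eps$.

\smallskip\noindent\emph{Flat and exceptional balls.} Let $U$ be their union and let $|v|\le\rho$. The oscillation of $c(v,\cdot)-c(0,\cdot)$ on $2B_k$ is always $O(|v|)$. If $k$ is flat it is $O(\sigma|v|)$, as one sees by integrating $\partial_vc$ along the segment from $0$ to $v$. Apply Lemma \ref{lem:energy} with a cutoff for $B_k$ in $2B_k$, and sum over $k$. The balls $2B_k$ have bounded overlap, so
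$$\int_U|\partial_vc(v,y)-\partial_vc(0,y)|^2\,d\mu(y)\lesssim\sigma|v|+\rho^{-2}|v|^2 .$$
By \eqref{eq:taylor}, $\|Q(v,\cdot)\|_{L^2(U)}\lesssim\sigma^{1/2}|v|^{3/2}+\rho^{-1}|v|^2$. Integrating against $|\psi^a_\eps|$ gives
$$\|\fC u^a_\eps\|^2_{L^2(U)}\lesssim[a]^2(\sigma\eps^3+\eps^{7/2}).$$

\smallskip\noindent\emph{Regular balls.} Let $y\in B_k$, and write $F=F(0,y)$ and $p=\partial_xF(0,y)$. For $|v|\le\rho$, the function $c(v,y)$ equals an affine function of $v$, minus $\frac12|F+p\cdot v|$, plus $O(\sigma^{-6}|v|^2)$. Hence
$$\fC u^a_\eps(y)=-\tfrac12I(y)+O([a]\sigma^{-6}\eps^2),\qquad I(y):=\int_{\R^3}|F+p\cdot v|\,\psi^a_\eps(v)\,dv .$$
Since $a$ is even, the Fourier slice theorem shows that $v\mapsto\xi\cdot v$ pushes $\psi^a$ forward to $a(\xi)\check\beta$. Therefore
$$I(y)=\eps|p|\,a(\xi(y))\,q\Big(\frac{F}{\eps|p|}\Big),\qquad q:=|\cdot|*\check\beta .$$
The fixed function $q$ is Schwartz, because $\beta$ vanishes near $0$.

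If $|F|$ is at least a small fixed multiple of $\ell\rho$, then $|I(y)|\lesssim[a]\eps^2$. Otherwise the line through $y$ in the direction $e$ meets $\Sigma_x\cap2B_k$ at a point $y_*$ with $|y-y_*|\asymp|F|/\ell$. In this case \eqref{eq:xi} gives
$$|I(y)|\lesssim\frac{\eps\,\ell\,|a(\xi_x(y_*))|}{1+|y-y_*|/\eps}+[a]\sigma^{-7}\eps^2 .$$
We square and integrate, first along these lines. Since $\ell\asymp|V_1-V_2|$,
$$\|\fC u^a_\eps\|^2_{L^2(B_k)}\lesssim\eps^3\int_{2B_k}a(\xi_x)^2\,d\kappa_x+[a]^2\sigma^{-14}\eps^4\mu(B_k).$$
Summing over $k$ completes the proof, since $\sigma^{-14}\eps\le\sigma$.
\end{proof}

\subsection{The rank condition implies tameness}
\begin{proof}[Proof of {\rm(2)$\Rightarrow$(3)}]
The Littlewood--Paley decomposition gives $\delta_x=u_0+\sum_{j\ge1}u^1_{2^{-j}}$ weakly, where $u_0$ is uniformly bounded in $L^2$ and the superscript is the constant function $1$.

For small $\eps=2^{-j}$, take $a$ from Proposition \ref{prop:conc} with $\sigma:=\eps^{10^{-6}}$. This parameter is much larger than the one used in the preceding proof, and $\eps^{1/200}([a]+[1-a])^2\lesssim\sigma$. Proposition \ref{prop:dir} and \eqref{eq:kappa} give
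$$\|u^a_\eps\|^2\lesssim\sigma\eps^{-3},\quad\|\fK u^a_\eps\|^2\lesssim\eps^3,\qquad\|u^{1-a}_\eps\|^2\lesssim\eps^{-3},\quad\|\fK u^{1-a}_\eps\|^2\lesssim\sigma\eps^3 .$$
Apply \eqref{eq:basic} to each summand of $u^1_\eps=u^a_\eps+u^{1-a}_\eps$. We obtain $\|\Psi(u^1_\eps)\|\lesssim\sigma^{1/4}$ uniformly in $x$, which is a positive power of $\eps$.
\end{proof}

This completes the proofs of Theorems \ref{thm:three} and \ref{thm:low}.

\section{A traceable four-sphere with disconnected cMDS image}\label{sec:four}

\begin{theorem}\label{thm:four}
There are smooth metrics $g$ on $\Sp^4$, arbitrarily $C^\infty$-close to the round metric, such that $M=(\Sp^4,g)$ and its equator $E$ have the following properties.
\begin{enumerate}
\item $M$ is traceable.
\item $\Phi_M(x)\in\ell^2$ if and only if $x\notin E$.
\item $\Phi_M$ is a homeomorphism from $M\setminus E$ onto $\widehat M$, which is a closed unbounded subset of $\ell^2$.
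\end{enumerate}
In particular, $\widehat M$ is homeomorphic to a disjoint union of two open four-balls.
\end{theorem}

By (3), $\widehat M$ is also the support of $(\Phi_M)_*\mu$ in $\ell^2$. So the conclusion does not depend on a convention about null sets.

\begin{corollary}
For every $n\ge4$ there is a traceable closed connected $n$-manifold whose cMDS image is disconnected, and hence not homotopy equivalent to it.
\end{corollary}

\begin{proof}
Take $M\times(\Sp^1)^{n-4}$. The cMDS kernel of a Riemannian product is the sum of the kernels of its factors, and these act on mutually orthogonal subspaces (cf. \cite[\S4.1]{LM}). So the product is traceable, and its cMDS image is the product of the images.
\end{proof}

\subsection{The construction}\label{sec:constr}
We prescribe the angle through which a geodesic turns around the axis during half an oscillation about the equator. For a small $\eps_0>0$, define the smooth function $\Theta$ on $[0,1]$ by
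\begin{equation}\label{eq:Theta}
\Theta=\pi\ \text{ on }[0,\tfrac12],\qquad\Theta'(\nu)=-\eps_0\exp\Big(-\frac1{\nu-\frac12}-\frac1{1-\nu}\Big)\ \text{ on }(\tfrac12,1).
\end{equation}
The rate at which $\Theta'$ vanishes at $\nu=1$ is the essential feature. It makes geodesics near the equator refocus well enough for $\|\Phi_M\|^2$ to blow up on $E$, while leaving this function integrable.

Put $A(s):=(\Theta(\nu)-\pi)/\nu$, where $\nu=\sqrt{1-s^2}$. This is a smooth even function on $[-1,1]$ that vanishes near $\pm1$. Define the smooth even function
$$\Omega(z):=\frac1\pi\Big(A(0)+z\int_0^{\pi/2}A'(z\sin\tau)\,d\tau\Big).$$
It solves Schl\"omilch's equation
\begin{equation}\label{eq:abel}
\int_0^\pi\Omega(s\sin\tau)\,d\tau=A(s).
\end{equation}
Indeed, for $A(s)=s^{2m}$ this is Wallis' formula, and the general case follows by approximation in $C^1$.

Write the points of $\Sp^4$ as $(f\omega,z)$, with $\omega\in\Sp^3$ and $f=\sqrt{1-z^2}$. Set
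$$g:=g_{\mathrm{round}}+\Omega(z)\big(2+f^2\Omega(z)\big)\,dz^2=dr^2+f^2g_{\Sp^3},\qquad r:=\int_0^z\frac{1+f^2\Omega}{f}\,dz .$$
This metric is smooth and invariant under $O(4)$, and it tends to the round metric in $C^\infty$ as $\eps_0\to0$. The equator is $E=\{z=0\}$. We now fix a small $\eps_0$; constants may depend on it.

Write a unit vector at $x$ as $\sin\alpha\,\partial_r+\cos\alpha\,e$, where $|\alpha|\le\pi/2$ and $e$ is a unit vector tangent to the parallel $\{z=z(x)\}$. Its Clairaut constant is $\nu:=f(x)\cos\alpha$; at the poles we set $\nu=0$. The corresponding geodesic stays in a totally geodesic two-sphere of revolution $S_e$, which lies over a great circle of $\Sp^3$. We denote the longitude on $S_e$, measured from $x$, by $\theta$.

By symmetry, the normal Jacobi equation splits into a scalar equation in the direction tangent to $S_e$ and two identical ones in the directions normal to $S_e$. Let $J$ and $J_\perp$ be their solutions with initial value $0$ and initial derivative $1$.

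\begin{lemma}\label{lem:geo}
This geodesic minimizes exactly up to a time $L=L(\nu)=\pi+O(\eps_0)$, at which $z=-z(x)$ and $\theta=\Theta(\nu)$. Moreover,
$$J(L)=f(x)^2\sin^2\alpha\,|\Theta'(\nu)|,\qquad J_\perp(L)=f(x)^2\,\frac{\sin\Theta(\nu)}{\nu},$$
both being zero when $\nu\le\frac12$. We have $J(t)\asymp J_\perp(t)\asymp t$ on $[0,2]$, while on $[2,L]$
$$J(t)\asymp J(L)+L-t,\qquad J_\perp(t)\asymp J_\perp(L)+L-t .$$
In particular, the cut locus of $x$ lies in the parallel $\{z=-z(x)\}$, and it is $\{-x\}$ if $f(x)\le\frac12$.
\end{lemma}

Cut loci of this kind are well known on two-spheres of revolution \cite{ST,BCST}. We give a direct proof in Appendix \ref{sec:app}.

\subsection{Regularity along the parallels}
We call a coordinate cube $v=(v_0,v')\in\R\times\R^3$ \emph{adapted} if the coordinates extend past its closure and one of the following holds:
\begin{itemize}
\item the cube lies in the polar region $\{f<\frac12\}$;
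\item its closure avoids the poles, $v_0$ is an affine function of $r$, and $v'$ are coordinates on $\Sp^3$.
\end{itemize}
Every point lies in an adapted cube. By Lemma \ref{lem:geo}, each slice $\{v_0=\mathrm{const}\}$ misses the cut locus of almost every $y$. Off the cut locus put
$$G_1:=\partial_{v_0}\partial_{v'}c,\qquad G_2:=\partial_{v'}^2c,\qquad N:=1+|\partial_v^2c| .$$

\begin{lemma}\label{lem:tang}
In an adapted cube, $G_1,G_2\in L^2(dv\,d\mu)$. For small $h=(0,h')$ and $i=1,2$,
\begin{equation}\label{eq:logmod}
\int\|G_i(v+h,\cdot)-G_i(v,\cdot)\|^2\,dv\lesssim\big(\log(1/|h|)\big)^{-i},
\end{equation}
where $v$ and $v+h$ range over the cube. If the closure of the cube avoids $E$, then uniformly in $v$
\begin{equation}\label{eq:holmod}
\|G_i(v+h,\cdot)-G_i(v,\cdot)\|\lesssim|h|^{1/32}.
\end{equation}
\end{lemma}

\begin{proof}
For large $\Lambda$ let $e_i(v,\Lambda):=\int_{\{N>\Lambda\}}|G_i(v,y)|^2\,d\mu(y)$. We claim that
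\begin{equation}\label{eq:tails}
\int e_i(v,\Lambda)\,dv\lesssim(\log\Lambda)^{-i},\qquad\text{and}\qquad e_i(v,\Lambda)\lesssim\Lambda^{-1/4}\ \text{ if the closed cube avoids }E.
\end{equation}

Use geodesic polar coordinates $(t,\alpha,e)$ for $y$, centered at the point $x$ with coordinates $v$. Then $d\mu\lesssim JJ_\perp^2\,dt\,d\alpha\,de$. The Hessian of $c(\cdot,y)$ at $x$ has eigenvalue $1$ along the geodesic. Its eigenvalue is $O(t/J)$ in the direction $\cos\alpha\,\partial_r-\sin\alpha\,e$, and $O(t/J_\perp)$ in the directions normal to $S_e$. It differs from $\partial_v^2c$ by bounded terms. So $N>\Lambda$ forces $t\ge2$ and $u:=L-t\lesssim1/\Lambda$.

\smallskip\noindent\emph{Directions with $\nu\le\nu_1$, for a fixed $\nu_1<1$.} Here
$$N^2JJ_\perp^2\lesssim1+\frac{J_\perp(L)^2}{J(L)+u}.$$
The last term is zero if $\nu\le\frac12$. For $\frac12<\nu\le\nu_1$ we have $\pi-\Theta\lesssim|\Theta'|$, since $|\Theta'|$ increases on $[\frac12,\frac34]$. Thus $J_\perp(L)\lesssim|\Theta'|$, and
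$$\int_0^{C/\Lambda}\frac{J_\perp(L)^2\,du}{J(L)+u}\lesssim J_\perp(L)^2\big(\Lambda J(L)\big)^{-1/4}\lesssim\Lambda^{-1/4}|\alpha|^{-1/2}.$$
These directions contribute $O(\Lambda^{-1/4})$ to $e_i(v,\Lambda)$. Since $\nu\le f(x)$, this proves the second part of \eqref{eq:tails}.

\smallskip\noindent\emph{Directions with $\nu>\frac34$.} Now the cube is not polar, and $J_\perp\gtrsim1$ on $[2,L]$. A unit vector tangent to the parallel has component at most $|\alpha|$ along $\cos\alpha\,\partial_r-\sin\alpha\,e$. Hence $|G_i|\lesssim1+|\alpha|^i/J$, and the integral in $t$ is at most a constant times
$$\Lambda^{-1}+\alpha^{2i}\log\Big(1+\frac{C}{\Lambda J(L)}\Big).$$
Let $s^2:=1-\nu^2\asymp r^2+\alpha^2$. By \eqref{eq:Theta}, $J(L)\gtrsim\alpha^2\exp(-2/s^2)$. If $s^2\ge4/\log\Lambda$, the logarithm is $O(\Lambda^{-1/8}|\alpha|^{-1/2})$. In all cases it is $O(s^{-2}+\Lambda^{-1/4}|\alpha|^{-1/2})$. Finally,
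$$\iint_{\{s^2\le4/\log\Lambda\}}\frac{\alpha^{2i}}{s^2}\,d\alpha\,dr\lesssim(\log\Lambda)^{-i}.$$
This proves \eqref{eq:tails}, and also that $G_i\in L^2$.

\smallskip
We next observe that $|\partial_v^3c|\lesssim N^3$ off the cut locus. Let $W\in T_yM$ be the initial velocity of the minimizer from $y$ to $v$. The map $W\mapsto(v,\partial_vc)$ is a restriction of the time-one geodesic flow. So it has bounded derivatives, and its differential is bounded below. This gives $|\partial_vW|\lesssim N$. Differentiating $v=\exp_yW$ twice gives $|\partial_v^2W|\lesssim N^3$, and the observation follows.

In particular, $N^{-2}$ is uniformly Lipschitz along any segment that avoids the cut locus of $y$. For almost every $y$, the segment from $v$ to $v+h$ does so. Put $\Lambda=|h|^{-1/4}$. If $N\le\Lambda$ at one endpoint, then $N\le2\Lambda$ on the segment, and $G_i$ varies by $O(|h|\Lambda^3)=O(|h|^{1/4})$ along it. Otherwise $N>\Lambda$ at both endpoints. Thus
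$$\|G_i(v+h,\cdot)-G_i(v,\cdot)\|^2\lesssim|h|^{1/2}+e_i(v,\Lambda)+e_i(v+h,\Lambda),$$
and \eqref{eq:tails} gives both estimates.
\end{proof}

\subsection{Traceability and continuity}
The next argument is an anisotropic version of Bernstein's proof of absolute convergence of Fourier series.

\begin{proposition}\label{prop:trace}
$M$ is traceable.
\end{proposition}

\begin{proof}
By a partition of unity, it suffices to show that the kernel $\chi(v)c(v,y)$ defines a trace class operator when $\chi$ is a cutoff in an adapted cube. Rescale the cube to $(-\pi,\pi)^4$ and expand
$$\chi(v)c(v,y)=\sum_{l=(l_0,l')\in\Z\times\Z^3}e^{il\cdot v}F_l(y).$$
Each term has rank at most one, so it suffices to prove $\sum_l\|F_l\|<\infty$.

The Lipschitz function $c$ is smooth near almost every slice, and $G_i\in L^2$. So the $G_i$ are also the distributional derivatives of $c$. The corresponding derivatives of $\chi c$ satisfy \eqref{eq:logmod} too, because the additional terms are controlled by Lemma \ref{lem:energy}. Apply Parseval's identity and average over $|h|\le2^{-m}$. For large $m$ this gives
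$$\sum_{|l'|\ge2^m}l_0^2|l'|^2\|F_l\|^2\lesssim m^{-1},\qquad\sum_{|l'|\ge2^m}|l'|^4\|F_l\|^2\lesssim m^{-2}.$$
Let $W_l:=|l'|^2(l_0^2/m+|l'|^2)$, and sum over the block $2^m\le|l'|<2^{2m}$, $l_0\in\Z$. Then
$$\sum W_l\|F_l\|^2\lesssim m^{-2},\qquad\sum W_l^{-1}\lesssim m^{1/2}\sum_{l'}|l'|^{-3}\lesssim m^{3/2}.$$
By Cauchy--Schwarz, the block contributes $O(m^{-1/4})$ to $\sum\|F_l\|$. This is summable when $m$ runs over the powers of two. For each of the finitely many remaining $l'$, the sum over $l_0$ converges because $\sum_ll_0^2\|F_l\|^2<\infty$.
\end{proof}

\begin{proposition}\label{prop:off}
Every point of $M\setminus E$ is tame.
\end{proposition}

\begin{proof}
Work in an adapted cube whose closure avoids $E$, with $x$ in a compact subset of the cube. Translate so that $x=0$. Fix $p\in C_c^\infty(\R)$ with small support, integral $1$, and vanishing first and second moments. Put
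$$p_i(t):=2^ip(2^it),\quad q_j:=p_j^{\otimes3},\quad\tilde p_i:=p_i-p_{i-1},\quad\tilde q_j:=q_j-q_{j-1}\ \ (j\ge1),\quad\tilde q_0:=q_0 .$$
As measures in the coordinates $(v_0,v')$, we have $\delta_x=p_0\otimes q_0+\sum_{i\ge1}u_i$, where
$$u_i:=p_i\otimes q_i-p_{i-1}\otimes q_{i-1}=p_{i-1}\otimes\tilde q_i+\sum_{j=0}^i\tilde p_i\otimes\tilde q_j .$$
Every term on the right has total mass zero.

Let $\gamma=1/32$. For $j\ge1$, the function $\tilde q_j$ annihilates polynomials of degree at most two. Taylor's formula in $v'$ and \eqref{eq:holmod} for $G_2$ give
$$\|p_{i-1}\otimes\tilde q_i\|\lesssim2^{2i},\qquad\|\fC(p_{i-1}\otimes\tilde q_i)\|\lesssim2^{-(2+\gamma)i}.$$
Next, $\tilde p_i$ is the derivative of a compactly supported function with $L^1$ norm $O(2^{-i})$. Integrate by parts in $v_0$, expand $\partial_{v_0}c$ in $v'$, and use \eqref{eq:holmod} for $G_1$. This gives
$$\|\tilde p_i\otimes\tilde q_j\|\lesssim2^{i/2+3j/2},\qquad\|\fC(\tilde p_i\otimes\tilde q_j)\|\lesssim2^{-i-(1+\gamma)j}.$$
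For $j=0$ only the boundedness of $\partial_{v_0}c$ is needed.

In each case the product of the two bounds is $O(2^{-\gamma i})$. By \eqref{eq:basic}, $\|\Psi(u_i)\|\lesssim(i+2)2^{-\gamma i/2}$.
\end{proof}

\subsection{Divergence on the equator}

\begin{proposition}\label{prop:blow}
$\|\Phi_M(x)\|=\infty$ for every $x\in E$.
\end{proposition}

\begin{proof}
The function $\|\Phi_M\|$ is invariant under isometries, so it is constant on $E$. Suppose that this constant is finite.

Identify $E$ with $\Sp^3$, with normalized volume $\mu_E$. The distance in $M$ between two points of $E$ is a function $D(\theta)$ of their angle. The kernel $-\frac12D(\theta)^2$ acts on the $(l+1)^2$-dimensional space of spherical harmonics of degree $l$ by a scalar $\gamma_l$, and in $L^2$
\begin{equation}\label{eq:zonal}
-\tfrac12D(\theta)^2\sin\theta=\sum_{l\ge0}(l+1)\gamma_l\sin((l+1)\theta).
\end{equation}

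Let $Y$ be a real spherical harmonic of degree $l\ge1$ and norm one, and put $\eta=Y\mu_E$. Let $\eta_j$ be the product of $\eta$ with the uniform probability measure on $|r|<2^{-j}$. With constants depending on $Y$, we have $\|\eta_j\|\lesssim2^{j/2}$ and $\|\fK(\eta_{j+1}-\eta_j)\|\lesssim2^{-j}$. By \eqref{eq:basic}, $\Psi(\eta_j)\to\Psi(\eta)$ in $\ell^2$. Passing to the limit in the spectral expansion of $\langle\fK\eta_j,\eta_j\rangle$, we get
$$\gamma_l=\iint K\,d\eta\,d\eta=\sum_i\lambda_i\eta(\phi_i)^2\le\sum_{\lambda_i>0}\lambda_i\eta(\phi_i)^2 .$$
Summing over an orthonormal family of harmonics and using Bessel's inequality gives
$$\sum_{l\ge1}(l+1)^2\max\{\gamma_l,0\}\le\int_E\|\Phi_M\|^2\,d\mu_E<\infty .$$
The sums $\sum_l\varrho^l(l+1)^2\gamma_l$, for $0<\varrho<1$, are Poisson integrals of a bounded function, so they are bounded. It follows that $\sum_l(l+1)^2|\gamma_l|<\infty$.

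By \eqref{eq:zonal}, the function $H:=(\frac12D^2\sin\theta)'$ is therefore an absolutely convergent cosine series. Let $\theta_0:=\Theta(1)\in(0,\pi)$ and fix a small $b_0>0$. The integrals of $\sin(lb)/b$ over intervals are uniformly bounded, so
\begin{equation}\label{eq:conj}
\sup_{0<b_1<b_0}\Big|\int_{b_1}^{b_0}\frac{H(\theta_0+b)-H(\theta_0-b)}{b}\,db\Big|<\infty .
\end{equation}

We now compute $D$ from Lemma \ref{lem:geo}. For $\theta\le\theta_0$ the equatorial geodesic minimizes, so $D(\theta)=\theta$. For $\frac12<\nu<1$ we have $D(\Theta(\nu))=L(\nu)$, and the first variation formula gives $D'(\Theta(\nu))=\nu$. Hence, if $\Theta(\nu)=\theta_0+b$,
$$H(\theta_0+b)-H(\theta_0-b)=-\theta_0\sin\theta_0\,(1-\nu)+O(b).$$
By \eqref{eq:Theta}, $b=\int_\nu^1|\Theta'|\le\exp(-1/(1-\nu))$. Thus $1-\nu\ge1/\log(1/b)$. Since $\int_0^{b_0}db/(b\log(1/b))=\infty$, this contradicts \eqref{eq:conj}.
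\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:four}]
Item (1) is Proposition \ref{prop:trace}. By Proposition \ref{prop:off} and Lemma \ref{lem:tame}, $\Phi_M$ maps $M\setminus E$ continuously into $\ell^2$ without contracting distances. Together with Proposition \ref{prop:blow}, this gives (2) and shows that $\Phi_M:M\setminus E\to\widehat M$ is a homeomorphism.

The set $\Phi_M(M)$ is compact in $\R^\N$, so its intersection with $\ell^2$ is closed in $\ell^2$. Finally, $\|\Phi_M\|$ is lower semicontinuous, so $\|\Phi_M(x)\|\to\infty$ as $x\to E$.
\end{proof}

\section{Discussion}\label{sec:disc}

\subsection{Comparison to earlier work}
\begin{itemize}
\item \textbf{Non-contraction.} For traceable spaces, $\|\Phi_M(x)-\Phi_M(y)\|\ge d(x,y)$ holds for almost every pair \cite[\S3.4]{LM}, \cite[Corollary 4.6]{KST}. It is observed in \cite[Remark 4.7]{KST} that uniform convergence of the spectral series would extend this to every pair, and the last step of Lemma \ref{lem:tame} is that observation. Our results show that traceability implies uniform convergence precisely in dimensions at most three.

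\item \textbf{Counterexamples.} Ma and Stepanov \cite{MS} found projective spaces that cMDS does not map into $\ell^2$ at all. These spaces are not traceable. In Theorem \ref{thm:four}, the space $\widehat M$ exists and the distortion defined in \cite{LM} is finite, but the topology changes.

\item \textbf{Traceability.} The manifolds shown to be traceable in \cite{LM,KST} are products of round spheres, and the covering criterion of \cite[\S4.4]{LM} requires dimension below two. Criteria based on isotropic smoothness of the kernel \cite{BS,DR} ask for more than $n/2$ derivatives in $L^2$. They cannot apply to a three-manifold with a regular cut pair, since $|F|$ is then not in $H^{3/2}$. Theorem \ref{thm:three} uses the directions of the singularities in addition to their strength.
\end{itemize}

\subsection{Some open questions}
\begin{itemize}
\item Is $\Phi_M:M\to\R^\N$ injective when $n\ge4$? Theorem \ref{thm:four} concerns square summability and does not decide this.
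\item Our metric is smooth but not real analytic. Does cMDS preserve the topology of every traceable real analytic four-manifold?
\item What replaces Theorem \ref{thm:three} when $n\ge4$?
\end{itemize}

\appendix
\section{Relegated proofs}\label{sec:app}

\subsection{Proof of Lemma \ref{lem:cover}}
Put $\tau:=\sigma^7$ and $R:=\rho\sigma^{-3}=\sigma^{47}$. Fix a finite atlas of convex charts, and assign to each $k$ a chart containing $B(y_k,2R)$. Let $W_k(s)$ be the set of terminal velocities of minimizers from $B(x,s)$ to $B(y_k,s)$. We regard these as covectors in the chart and measure them with the metric at $y_k$.

Let $w\in W_k(s)$ with $s\le R$. Since $c$ is Lipschitz and satisfies \eqref{eq:semi}, for $y$ in the chart we have
\begin{equation}\label{eq:approx}
|w|=d(x,y_k)+O(s),\qquad c(x,y)\le c(x,y_k)+w\cdot(y-y_k)+C\big(s+|y-y_k|^2\big).
\end{equation}

Call $k$ \emph{flat} if $W_k(2\rho)$ has diameter at most $\sigma$. Item (1) follows by flowing backwards. Call a non-flat index \emph{triple} if $W_k(R)$ contains three points at mutual distances at least $\tau$, and \emph{double} otherwise.

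\smallskip\noindent\emph{Step 1: triple indices.} We adapt the monotonicity argument used to estimate singular sets of convex functions; compare \cite{AAC}. By \eqref{eq:approx}, the three points lie within $O(R)$ of a sphere of bounded radius. Project them onto it. The resulting triangle $\Delta_k$ has sides at least $\tau/2$ and bounded circumradius, so its area is $\gtrsim\tau^3$. After enlarging $C$, the inequality in \eqref{eq:approx} holds with $s=R$ for all $w\in\Delta_k$.

Let $k,l$ be triple indices in the same chart, with $|y_k-y_l|\ge\sqrt R$ in the Euclidean norm of the chart. Adding the two inequalities gives
$$(w-w')\cdot(y_k-y_l)\le4C|y_k-y_l|^2\qquad(w\in\Delta_k,\ w'\in\Delta_l).$$
So the triangles $(4C+1)y_k-\Delta_k$ and $(4C+1)y_l-\Delta_l$ are at distance at least $\sqrt R$. Their $\frac12\sqrt R$-neighborhoods are disjoint, lie in a fixed bounded set, and have volume $\gtrsim\tau^3\sqrt R$.

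A $\sqrt R$-separated family of triple centers therefore has $O(\tau^{-3}R^{-1/2})$ members. The balls $2B_k$ with $k$ triple are covered by that many balls of radius $O(\sqrt R)$. By \eqref{eq:mass} and bounded overlap,
\begin{equation}\label{eq:triple}
\sum_{k\text{ triple}}m_{x'}(2B_k)\lesssim\tau^{-3}R^{1/2}\le\sigma .
\end{equation}

\smallskip\noindent\emph{Step 2: double indices.} Choose $w_1,w_2\in W_k(2\rho)$ with $\ell:=|w_1-w_2|>\sigma$, and put $e:=(w_1-w_2)/\ell$. Every element of $W_k(R)$ is within $\tau$ of $w_1$ or of $w_2$. Let $\mathcal J_1,\mathcal J_2$ be the absolute Jacobians of the exponential map at the two corresponding minimizers, labelled so that $\mathcal J_1\le\mathcal J_2$. We claim that for $j\ge\tau$,
\begin{equation}\label{eq:count}
\#\{k\text{ double}:\mathcal J_1\le j\}\lesssim j\,\sigma^{-5}\rho^{-2}.
\end{equation}

After an affine change of coordinates, $y_k=0$ and the metric is Euclidean at $0$. Let $w$ be the terminal velocity of a minimizer from $x$ to some $y\in B(y_k,R)$. Add \eqref{eq:semi} with $y'=0$ to \eqref{eq:approx} for $w_i$. Since $R^2\le\rho$, we get
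\begin{equation}\label{eq:mono}
(w-w_i)\cdot y\le C\rho,\qquad i=1,2.
\end{equation}
We choose large constants $A_1$ and then $A_2$, and take $\sigma$ small in terms of both.

Let $B_k'$ be the ball of radius $\rho$ centered at $-A_1\rho\,e/\ell$, and let $y\in B_k'$. If $|w-w_2|<\tau$, then $(w-w_1)\cdot y\ge A_1\rho-O(\rho)$, which contradicts \eqref{eq:mono}. So $|w-w_1|<\tau$. In particular, the Jacobian of $\exp_x$ at the initial velocity $V$ of this minimizer is at most $\mathcal J_1+O(\tau)$.

Extend the geodesic to time $1+T$, where $T:=A_2\rho\sigma^{-2}$, and reparametrize it on $[0,1]$. Its endpoint is $y_T=y+Tw_1+O(T\tau)\in B(y_k,R)$, and its terminal velocity is $w_T=w_1+O(\tau)$. By the first part of \eqref{eq:approx},
$$(w_1-w_2)\cdot w_1=\tfrac12\ell^2+O(\rho)\ge\tfrac13\sigma^2 .$$
Hence $(w_T-w_2)\cdot y_T\ge(A_2/3-A_1)\rho-O(\rho)$. By \eqref{eq:mono}, the extended geodesic is not minimizing.

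Let $\mathcal D\subset T_xM$ be the compact star-shaped set of initial velocities of minimizers. We have shown that every $B_k'$ with $\mathcal J_1\le j$ lies in the image under $\exp_x$ of
$$\big\{V\in\mathcal D\setminus(1+T)^{-1}\mathcal D:\ |\det d\exp_x(V)|\le Cj\big\}.$$
This set has measure $O(T)$, so its image has volume $O(jT)$. Each $B_k'$ has volume $\asymp\rho^3$ and lies within $O(\rho/\sigma)$ of $y_k$. So a point belongs to $O(\sigma^{-3})$ of these balls. Their number is therefore $O(jT\sigma^{-3}\rho^{-3})$, which is \eqref{eq:count}.

\smallskip\noindent\emph{Step 3: conclusion.} Call $k$ \emph{exceptional} if it is triple, or double with $\mathcal J_1\le\sigma^6$. Item (2) follows from \eqref{eq:triple}, \eqref{eq:count} and \eqref{eq:mass}. Call the remaining double indices \emph{regular}. Taking $j$ to be a large constant in \eqref{eq:count} bounds their number.

For regular $k$, consider the map $(x',V)\mapsto(x',\exp_{x'}V)$ near each of the two chosen minimizers. It has bounded derivatives, and the inverse of its differential is $O(\sigma^{-6})$. By the inverse function theorem, it is a diffeomorphism on a ball of radius $\asymp\sigma^6\gg\tau$, and the image contains a ball of radius $\asymp\sigma^{12}\gg R$. The first and second derivatives of the inverse are $O(\sigma^{-6})$ and $O(\sigma^{-18})$.

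We obtain two smooth nonconjugate families of geodesics, with initial velocities $V_i(x',y)$, over $B(x,2\rho)\times2B_k$. Every minimizer between these balls is within $O(\tau)$ of one of the chosen two, and so belongs to one of the families. Thus $c=\min\{c_1,c_2\}$ with $c_i:=\frac12|V_i|^2$.

The differential of $c_i$ consists of the negative initial velocity and the terminal velocity, which gives the derivative bounds. It also gives $\partial_yF=\ell e+O(\sigma^{-6}\rho)$, and $|\partial_xF|\asymp|\partial_yF|$ by the geodesic flow. In particular the two families are distinct, and both minimize exactly where $F=0$. This proves item (3). \qed

\subsection{Proof of Lemma \ref{lem:geo}}
The case of a pole follows by continuity, so we assume that $x$ is not a pole. We use the parametrization familiar from Zoll surfaces of revolution \cite[Chapter 4]{Bes}. Clairaut's relation $f^2\dot\theta=\nu$ and unit speed give $(1+f^2\Omega)^2\dot z^2=s^2-z^2$, where $s^2=1-\nu^2$. So for $0<\nu<1$ we may write
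$$z=s\sin\tau,\qquad dt=(1+f^2\Omega)\,d\tau,\qquad d\theta=\nu(f^{-2}+\Omega)\,d\tau .$$
When $\tau$ increases by $\pi$, both $z$ and $\dot z$ change sign. Since $\Omega$ is even, the elapsed time $L=\pi+O(\eps_0)$ depends only on $\nu$. By \eqref{eq:abel}, the longitude increases by $\pi+\nu A(s)=\Theta(\nu)$. The cases $\nu=0,1$ follow by continuity.

At time $L$ the angle with the parallel is $-\alpha$. Varying $\alpha$ moves the endpoint along its parallel with velocity $-f(x)^2\sin\alpha\,\Theta'(\nu)$. The component normal to the geodesic is $\sin\alpha$ times this, which gives $J(L)$. Rotating $e$ changes the initial velocity at rate $\cos\alpha$ and the endpoint at rate $f(x)\sin\Theta(\nu)$, which gives $J_\perp(L)$.

Both values are nonnegative. For small $\eps_0$, the functions $J$ and $J_\perp$ are $C^1$-close to $\sin t$, so their derivatives lie in $[-2,-\frac13]$ on $[2,L]$. This proves the comparisons and shows that there are no conjugate points before time $L$.

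The geodesic does not minimize beyond $L$, even within $S_e$. Indeed, if $\alpha\ne0$, the geodesic with angle $-\alpha$ reaches the same point at the same time. If $\alpha=0$, then $J(L)=0$.

It remains to show that the geodesic minimizes up to $L$. Let $\mathcal U\subset T_xS_e$ be the open star-shaped domain $\{t<L\}$. The exponential map is a local diffeomorphism on $\mathcal U$, and it sends $\partial\mathcal U$ onto a short closed arc $\Gamma$ through $-x$, possibly a point. Over the connected set $S_e\setminus\Gamma$ it is therefore a finite covering. Since $g$ is close to the round metric, $x$ has only one preimage in $\overline{\mathcal U}$. So every point of $S_e\setminus\Gamma$ has exactly one preimage in $\overline{\mathcal U}$, which must be minimizing in $S_e$. These preimages are dense in $\overline{\mathcal U}$, so all of $\overline{\mathcal U}$ is minimizing in $S_e$.

Finally, a minimizer in $M$ from $x$ to a point of $S_e$ can be moved into $S_e$ by a rotation fixing both endpoints. Hence distances from $x$ in $S_e$ and in $M$ agree. \qed

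\end{document}
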